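# The Exact Signal Threshold for Matrix-Free Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix-free algorithm of Cutkosky and Sarlos obtains a full-matrix regret bound in linear time, but only at comparators along which the gradient sum exceeds a threshold. We determine how far this threshold can be lowered in the worst case, including the leading constant. Against any randomized learner with $d^{2-\delta}$ bits of memory, and at any horizon $T\le\exp(d^{\delta/40})$, an adversary can force regret $(1-o(1))\sqrt T$ at a unit comparator. Along that comparator the gradient sum has size $(1-o(1))\sqrt T$, while the squared gradients sum to at most $1$. Every threshold $(1-\eta)\sqrt T$ therefore requires nearly quadratic memory, whereas every threshold $(1+\eta)\sqrt T$ is attainable in linear time. The same construction shows that subquadratic memory cannot improve even the leading constant of the perceptron's mistake bound.

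## 1. Preconditioning and Signal

In online linear optimization, a learner plays $w_t\in\mathbb R^d$ and then sees a gradient $g_t$ with $\|g_t\|\le1$. Norms are Euclidean for vectors and spectral for matrices. The *regret*, *signal* and *variance* at a comparator $\mathring w$ are
$$
R_T(\mathring w)=\sum_{t=1}^T g_t\cdot(w_t-\mathring w),\qquad
S_T(\mathring w)=-\sum_{t=1}^T g_t\cdot\mathring w,\qquad
V_T(\mathring w)=\sum_{t=1}^T (g_t\cdot\mathring w)^2 .
$$
Up to logarithms and lower-order terms, per-coordinate algorithms have regret at most
$$
\Delta_T(\mathring w)=\sum_{i=1}^d|\mathring w_i|\sqrt{\textstyle\sum_t g_{t,i}^2}\ \le\ \|\mathring w\|\sqrt T. \tag{1}
$$
Algorithms that store a $d\times d$ matrix obtain
$$
R_T(\mathring w)\le\tilde O\big(\epsilon+d\|\mathring w\|+\sqrt{d\,V_T(\mathring w)}\big), \tag{2}
$$
where $\epsilon$ is the regret at the origin (Cutkosky & Orabona, 2018; see also Mhammedi & Koolen, 2020). Cutkosky & Sarlos (2019) showed that $O(d)$ time and space suffice for a conditional version of (2):
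$$
S_T(\mathring w)\ge\text{threshold}\quad\Longrightarrow\quad R_T(\mathring w)\le\tilde O\big(\epsilon+\|\mathring w\|+\sqrt{V_T(\mathring w)}\big). \tag{3}
$$
They scale the gradients in $\ell_1$, and their threshold is $\Delta_T(\mathring w)$ up to logarithms and lower-order terms.

We ask how much signal a matrix-free algorithm really needs. The lower bound of Luo et al. (2016) explains why dropping the condition must cost a factor $\sqrt d$. It leaves open whether a small-memory algorithm could pay that factor and lower the threshold. We show that no power of $d$ buys a threshold of $0.99\|\mathring w\|\sqrt T$.

An *$M$-bit learner* starts in a fixed state and keeps one of $2^M$ states between rounds. It computes $w_t$ from $t$ and the state, and computes the next state from these and $g_t$. Both maps are arbitrary measurable functions. They may also depend on a random seed of any length, which is not charged to memory. The adversary sees $w_t$ but not the seed.

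The closest earlier work concerns memory in convex optimization. Marsden et al. (2022) showed that it is hard to produce many vectors orthogonal to a hidden random matrix. Blanchard (2024) nested such matrices to study the problem of finding a ball of radius $\varepsilon$ with a separation oracle. With $d^{1+\rho}$ bits, his query lower bounds have exponent about $2(1-\rho)/(1+\rho)$ in $1/\varepsilon$ for deterministic algorithms, and $2(1-4\rho)$ for randomized ones. Menart et al. (2026) showed that nearly orthogonal queries lie close to a low-dimensional *marked subspace*. Yu & Blanchard (2026) treat exponentially small $\varepsilon$.

We use both nesting and marked subspaces. Our new ingredient is a recursion whose losses add across levels instead of multiplying. This gives the exponent $2$ and the constant $1$, up to nearly quadratic memory.

Section 2 introduces one step of the recursion, and Section 3 gives the lower bound, which is our main result. Section 4 gives a matching algorithm, and Section 5 combines the two. The appendices complete the proof of the lower bound.

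## 2. Orthogonal Adversaries

We seek gradients and a unit vector $u$ such that, for some $\mu$ close to $1$,
$$
\|g_t\|\le1,\qquad g_t\cdot w_t=0,\qquad g_t\cdot u=-\mu/\sqrt T\qquad\text{for all }t\le T. \tag{4}
$$
Such a sequence has $R_T(u)=S_T(u)=\mu\sqrt T$ and $V_T(u)=\mu^2$.

### 2.1 Short horizons

If $T<d$, choose $g_t$ to be a unit vector orthogonal to $w_t$ and to all earlier gradients. Then (4) holds with $\mu=1$ and $u=-\sum_tg_t/\sqrt T$.

For larger $T$, one can still force regret $\sqrt T$ by choosing $g_t$ orthogonal to $w_t$ and to the gradient sum (Abernethy et al., 2008). This gives no control of $V_T$. Indeed, (2) shows that (4) cannot be forced on an unrestricted learner once $T$ is a large power of $d$.

### 2.2 Long horizons

We therefore reuse directions that the learner has forgotten. Call a matrix with $d$ rows *standard* if its entries are independent $N(0,1/d)$. A *block* is a $d\times k$ matrix.

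Given a block $Y$ and noise blocks $E^1,\dots,E^L$, we *split* $Y$ into children $Y^1,\dots,Y^L$. Put $X^0=Y$ and $\alpha_i=1/(L-i+1)$, and define
$$
Y^i=\sqrt{\alpha_i}\,X^{i-1}+\sqrt{1-\alpha_i}\,E^i,\qquad
X^i=\sqrt{1-\alpha_i}\,X^{i-1}-\sqrt{\alpha_i}\,E^i. \tag{5}
$$
This is the classical subdivision of a Brownian increment, with $X^i$ the normalized remainder. It has two properties.

- The map $(Y,E^1,\dots,E^i)\mapsto(Y^1,\dots,Y^i,X^i)$ is orthogonal. Independent standard inputs therefore give independent standard outputs.
- The coefficient of $Y$ is $\sqrt{(L-i)/L}$ in $X^i$, and exactly $1/\sqrt L$ in every child.

In directions orthogonal to the noise, splitting thus multiplies the number of rounds by $L$ and divides the signal per round by $\sqrt L$. This is exactly the scaling in (4).

All splits at one level will draw their noise from the same hidden matrix, much as the generator of Nisan & Zuckerman (1996) reuses one source against a small-space machine.

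## 3. Recursive Adversary

Assume throughout that $d$ exceeds an absolute constant, and that
$$
K\le d^{1/40},\qquad d\le T\le e^K .
$$
In particular, $K\ge\log d$ is large. Set $T'=(1+2/K)T$ and
$$
H=\Big\lfloor\frac{\log T'}{12\log K}\Big\rfloor,\quad L=\lceil (T')^{1/H}\rceil,\quad N=L^H,\quad n=\lfloor d/K^2\rfloor,\quad k=\lfloor n/L\rfloor .
$$
These choices give
$$
3\le H\le K,\qquad K^{12}\le L\le2K^{16},\qquad (1+2/K)T\le N\le(1+3/K)T. \tag{6}
$$

**Algorithm 1: Recursive Adversary**

1. Draw a standard root block and standard *hidden matrices* $A_1,\dots,A_H\in\mathbb R^{d\times3n}$, all independent.
2. Form the complete $L$-ary tree of height $H$. At each node $\nu$ of height $\ell\ge1$, draw an independent Haar matrix $O_\nu\in O(3n)$. Cut the first $Lk$ columns of $A_\ell O_\nu$ into $E^1,\dots,E^L$, and use (5) to split the block of $\nu$ among its children.
3. Let $\bar u$ be the component of the first root column orthogonal to the other root columns and to all columns of the hidden matrices. Set $u=\bar u/\|\bar u\|$.
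4. Visit the leaves from left to right until $T$ rounds have been played. At a leaf with block $Y$, let $w_t$ be the learner's pending play.
   - Find the shortest $\theta\in\mathbb R^k$ with $\theta_1=1$ and $w_t\cdot Y\theta=0$.
   - If it exists and $\|Y\theta\|\le1+2/K$, answer $g_t=-Y\theta/(1+2/K)$.
   - Otherwise, skip the leaf without playing a round.
5. If the leaves run out, answer $0$ in the remaining rounds.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Against every randomized learner with at most $d^2/K^{40}$ bits, with probability at least $1-C/K$, Algorithm 1 produces a sequence satisfying (4) with $1-C/K\le\mu\le1$. In particular,*
$$
R_T(u)=S_T(u)\ge(1-C/K)\sqrt T,\qquad V_T(u)\le1 .
$$

Two choices of $K$ are of particular interest. With $K=d^{\delta/40}$ and $0<\delta\le1$, the theorem covers $d^{2-\delta}$ bits at all horizons up to $\exp(d^{\delta/40})$. With $K=\log T$, it covers $d^2/\mathrm{polylog}(d)$ bits at polynomial horizons. On the resulting sequence, a full-matrix algorithm has regret $\tilde O(d)$ at $u$, by (2) with $\epsilon=1$.

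Write $\gamma=\mu/\sqrt T$. Within the range of the theorem, we obtain three conclusions.

1. **Regret.** The regret at $u$ is at least $(1-o(1))\Delta_T(u)$, although $V_T(u)\le1$. Small variance does not let the learner save even a constant factor on (1).
2. **Mistakes.** The points $-g_t$, labeled $+1$, have margin $\gamma$. Counting ties as mistakes, every halfspace learner with this memory makes $(1-o(1))/\gamma^2$ mistakes. The perceptron makes at most $1/\gamma^2$ (Novikoff, 1962).
3. **Queries.** Each $g_t$ separates $w_t$ from the open ball with center $u/(1+\gamma)$ and radius $\varepsilon=\gamma/(1+\gamma)$. The feasibility problem of Blanchard (2024) therefore needs $(1-o(1))/\varepsilon^2$ queries, which gradient descent matches.

Theorem 1 follows from a statement about the leaf blocks alone. An *$M$-bit reader* is a deterministic machine that starts in a fixed state, reads these blocks in order, and keeps $M$ bits between leaves. Before each leaf it announces a vector determined by its state and position. Call a leaf *regular* if every child index $i$ on its path satisfies $L-i\ge L/K^3$.

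**Theorem 2.** *Fix a regular leaf and a reader with $M\le2d^2/K^{40}$ bits. Let $Y$ be the block of that leaf and $\hat w$ the vector announced before it. With probability at least $1-K^{-2}$,*
$$
\|Y\|\le1+1/K\qquad\text{and}\qquad |(Y^\top\hat w)_1|\le O(1/K)\,\|Y^\top\hat w\| .
$$

*Proof sketch.* At each level we mark a small subspace that is determined before that level's current noise. The unused columns of the hidden matrix detect the part of $\hat w$ outside this subspace. That part also has almost no correlation with the remainder $X^i$. Consequently, up to a small error, $Y^\top\hat w$ is a sum of one noise vector per level. These vectors are nearly orthogonal to each other and to the first coordinate axis. Appendix B gives the full proof.

*Proof of Theorem 1.* Fix the learner's seed. The learner, a round counter and step 4 together form a reader with at most $2d^2/K^{40}$ bits. Let it announce $0$ once $T$ rounds have been played.

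Suppose the conclusion of Theorem 2 holds at a leaf, and put $q=Y^\top w_t$. If $q=0$, then $\theta=e_1$. Otherwise,
$$
\|\theta\|^2=\frac{\|q\|^2}{\|q\|^2-q_1^2}=1+O(K^{-2}).
$$
In both cases the leaf is not skipped.

The fraction of irregular leaves is at most $2H/K^3\le2/K^2$. The expected number of skips is therefore at most $3N/K^2$. With probability at least $1-3/K$ there are at most $N/K$ skips, and then (6) shows that step 4 plays all $T$ rounds.

By the second property of splitting, every leaf block satisfies $Y^\top u=\|\bar u\|e_1/\sqrt N$. Hence (4) holds with
$$
\mu=\frac{\|\bar u\|\sqrt{T/N}}{1+2/K}.
$$
The variable $d\|\bar u\|^2$ is chi-squared with $d-3Hn-k+1\ge(1-4/K)d$ degrees of freedom. By Chebyshev's inequality, $1-5/K\le\|\bar u\|\le1+1/K$ except with probability $O(K^2/d)$. The bounds on $\mu$ follow from (6). ∎

## 4. A Matching Betting Algorithm

To show that the constant in Theorem 1 is the right threshold, we modify the recursion of Cutkosky & Sarlos (2019). We keep their reweighted gradients $z_t$ and use projected gradient descent as the inner optimizer. Bets shrink as the inner optimizer's cumulative loss rises above its running minimum.

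**Algorithm 2: Betting on Gradient Descent**

1. Fix $\epsilon>0$ and $\eta\in(0,1/2]$. Set $W_0=\epsilon$, $D_0=0$ and $y_1=0$.
2. In round $t$, set $v_t=\eta y_t/(1+\eta^2D_{t-1})$ and play $w_t=W_{t-1}v_t$.
3. On receiving $g_t$, set $W_t=W_{t-1}(1-g_t\cdot v_t)$ and $z_t=g_t/(1-g_t\cdot v_t)$.
4. Set $D_t=\max(0,D_{t-1}+z_t\cdot y_t)$. Let $y_{t+1}$ be the projection of $y_t-(1-\eta)z_t/\sqrt T$ onto the unit ball.

**Theorem 3.** *Let $\Lambda=\frac1\eta\log(1+T)+\log\big(e+5\|\mathring w\|\sqrt T/(\eta^2\epsilon)\big)$. If $S_T(\mathring w)\ge\|\mathring w\|\sqrt T/(1-\eta)^2$, then Algorithm 2 has*
$$
R_T(\mathring w)\le\epsilon+\frac4\eta\sqrt{V_T(\mathring w)\Lambda}+\frac{\|\mathring w\|\Lambda}{\eta^2}.
$$
*Otherwise, $R_T(\mathring w)\le\epsilon+\|\mathring w\|\sqrt T/(1-\eta)^2$.*

*Proof.* We have $R_T(\mathring w)=\epsilon-W_T+S_T(\mathring w)$ and $W_T>0$, which proves the second case.

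For the first, let $c_t=z_t\cdot v_t\in[-1/3,1]$. Then $z_t=(1+c_t)g_t$ and $W_t=W_{t-1}/(1+c_t)$. Let $o_t=D_t-D_{t-1}-z_t\cdot y_t\ge0$. Since $D_to_t=0$,
$$
(1+\eta^2D_{t-1})(1+\eta c_t)=1+\eta^2(D_t-o_t)\le(1+\eta^2D_t)e^{-\eta^2o_t}.
$$
Differentiation shows that $\frac1\eta\log(1+\eta c)-\log(1+c)\ge c^2/16$ on $[-1/3,1]$. Taking logarithms, summing, and using $\eta^2D_T\le T$, we obtain
$$
\Xi:=\log\frac{W_T}{\epsilon}+\frac1\eta\log(1+T)\ \ge\ \frac1{16}\sum_tc_t^2+\eta\sum_to_t .
$$
On the unit ball, the inner optimizer has regret at most $\sqrt T/(1-\eta)$ by the usual gradient descent bound (Zinkevich, 2003). Also, $-\sum_tz_t\cdot y_t\le\sum_to_t$. Writing $g_t=z_t-c_tg_t$ and applying Cauchy–Schwarz gives
$$
S_T(\mathring w)\le\frac{\|\mathring w\|\sqrt T}{1-\eta}+\frac{\|\mathring w\|\,\Xi}\eta+4\sqrt{V_T(\mathring w)\,\Xi}.
$$
By hypothesis, the first term is at most $(1-\eta)S_T(\mathring w)$. Thus $S_T(\mathring w)\le a\sqrt\Xi+b\,\Xi$, where $a=4\sqrt{V_T(\mathring w)}/\eta$ and $b=\|\mathring w\|/\eta^2$.

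If $\Xi\le\Lambda$, we are done. Otherwise, this bound exceeds $a\sqrt\Lambda+b\Lambda$ by at most $(a+b)(\Xi-\Lambda)\le(a+b)e^{\Xi-\Lambda}\le W_T$. ∎

The algorithm takes $O(d)$ arithmetic operations per round, and it can be run with $O(d\log(dT))$ bits. After each round, round the coordinates of $y$ toward zero to multiples of $1/(4dT^2)$. Round $D$ up and $\log(W/\epsilon)$ down to multiples of $1/T$.

In the proof, these roundings add at most $1$ to the inner regret, to the bound on $-\sum_tz_t\cdot y_t$, and to $\Lambda$, respectively. The true wealth is at least the stored wealth. The theorem therefore persists with $\Lambda+1$ in place of $\Lambda$ and the threshold increased by $4\|\mathring w\|$.

## 5. The Full Threshold

We now combine the two bounds, allowing the learner any polynomial loss in the dimension.

**Corollary 4.** *Fix $\delta\in(0,1/2]$, $p\ge1$ and $\lambda>0$. Let $d$ be sufficiently large, and let $d^{2p+1}\le T\le\exp(d^{\delta/40})$. Consider the guarantee that, for all unit vectors $\mathring w$,*
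$$
S_T(\mathring w)\ge\lambda\sqrt T\quad\Longrightarrow\quad R_T(\mathring w)\le d^p\big(1+\sqrt{V_T(\mathring w)}\big).
$$

- *If $\lambda>1$, a deterministic learner with $O(d\log T)$ bits always meets it.*
- *If $\lambda<1$, every randomized learner with $d^{2-\delta}$ bits violates it with probability $1-o(1)$ against Algorithm 1.*

*Proof.* For $\lambda>1$, use the rounded Algorithm 2 with $\epsilon=1$ and a fixed $\eta$ satisfying $(1-\eta)^{-2}<\lambda$. Then $\Lambda=O(\log T)=o(d)$.

For $\lambda<1$, apply Theorem 1 with $K=d^{\delta/40}$. At $u$ the premise holds and the promised bound is at most $2d^p$. The regret is at least $(1-o(1))d^{p+1/2}$. ∎

By (1), the lower bound also rules out the diagonal threshold $\lambda\Delta_T(\mathring w)$ for every $\lambda<1$. Dividing the gradients by $\sqrt d$ gives the $\ell_1$ normalization of Cutkosky and Sarlos and changes only the powers of $d$. Their diagonal threshold can therefore be improved by at most its logarithmic and constant factors.

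## 6. Conclusion

For learners with subquadratic memory, the worst-case signal threshold for preconditioning is $(1+o(1))\|\mathring w\|\sqrt T$. Above it, linear time suffices for a full-matrix bound. Below it, such a learner can be prevented from earning anything, even though the comparator earns the same amount in every round.

We have not optimized the exponent $40$. It remains open to find, for each memory size, the first horizon at which a constant-factor saving becomes possible.

---

Appendix A collects Gaussian estimates and proves a lemma about prediction with advice. Appendix B proves Theorem 2.

## A. Technical Lemmas

**Lemma 5 (standard estimates).** *There are absolute constants $c_0,C_0>0$ such that the following hold.*

*(a) A standard $d\times j$ matrix has norm at most $1+\sqrt{j/d}+s$, except with probability $e^{-ds^2/2}$.*

*(b) If $\xi$ is Gaussian with covariance $I_n$ and any mean, then $\Pr[\|\xi\|<\sqrt n/2]\le e^{-n/4}$.*

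*(c) If $r$ is a uniform unit vector in $\mathbb R^{n'}$ and $\Pi$ is a fixed orthogonal projection of rank at most $j$, then $\Pr[\|\Pi r\|>2\sqrt{j/n'}]\le e^{-4j/5}$.*

*(d) Let $V\subseteq\mathbb R^{n'}$ be a fixed subspace, and let $Q$ be a uniformly random $n'\times j$ matrix with orthonormal columns, where $j\ge C_0\dim V$. Except with probability $2e^{-c_0j}$,*
$$
\tfrac12\sqrt{j/n'}\,\|x\|\le\|Q^\top x\|\le2\sqrt{j/n'}\,\|x\|\qquad\text{for all }x\in V.
$$

Part (a) is in Davidson & Szarek (2001). Part (b) is Anderson's inequality followed by the chi-squared Chernoff bound. Part (c) is in Dasgupta & Gupta (2003), and (d) is their two-sided estimate applied to a net of the unit sphere of $V$.

The next lemma says that short advice about two hidden matrices does not help predict one orthogonal combination of their outputs from the other. We remove the advice by drawing many instances, a technique from time–space tradeoffs (see Chung et al., 2020).

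**Lemma 6.** *Let $\tau\le1/4$, $n\le d$ and $J=\lfloor\tau^2n/4\rfloor\ge20$. Let $G,G'$ be independent standard matrices with at least $n$ columns each, and let $\mathsf s$ be a function of $(G,G')$ taking at most $e^{J^2/6}$ values. Let $r,r'$ be uniform unit vectors, independent of each other and of $(G,G')$. Fix $\alpha\in[0,\tau^2]$, a vector $x$ with $\|x\|\le2$, and numbers with $c_1^2+c_2^2=1$. Put*
$$
y=\sqrt{1-\alpha}\,G'r'+\sqrt\alpha\,x,\qquad a=c_1y-c_2Gr,\qquad b=c_2y+c_1Gr .
$$
*Then every measurable $f$ with values in the unit ball satisfies*
$$
\Pr\big[\,|f(\mathsf s,a)\cdot b|>9\tau,\ \|G\|\le2,\ \|G'\|\le2\,\big]\le e^{-J/2}.
$$

*Proof.* Call this probability $\pi$. Keep $G,G'$ and draw $J$ independent copies $(r_j,r_j')$. Say that a copy *succeeds* if it has $|f(\mathsf s,a)\cdot b|>9\tau$. By Jensen's inequality, $\pi^J$ is at most the probability that both norm bounds hold and all copies succeed.

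Replace $\mathsf s$ by a fixed value, and reveal $(r_j,r_j',Gr_j,G'r_j')$ in order. At step $j$, let $\Pi$ and $\Pi'$ project onto the spans of the earlier copies of $r$ and $r'$. The matrices $G\Pi$ and $G'\Pi'$ are known. If either has norm greater than $2$, the event has already failed, so assume otherwise.

By Lemma 5(c), both $\|\Pi r_j\|$ and $\|\Pi'r_j'\|$ are at most $\tau$, except with probability $2e^{-4J/5}$. Condition on such $r_j,r_j'$. Then $y$ and $Gr_j$ are independent Gaussians with means of norm at most $4\tau$ and $2\tau$. Their covariances are $\sigma_1^2I/d$ and $\sigma_2^2I/d$, where $\sigma_1^2,\sigma_2^2\in[1-2\tau^2,1]$. Gaussian regression gives
$$
b=\mathbb Eb+\lambda(a-\mathbb Ea)+\xi,\qquad
\lambda=\frac{c_1c_2(\sigma_1^2-\sigma_2^2)}{c_1^2\sigma_1^2+c_2^2\sigma_2^2},
$$
where $\xi$ is a centered Gaussian independent of $a$, with covariance at most $I/d$. Here $\|\mathbb Eb\|\le6\tau$ and $|\lambda|\le\tau$.

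Success therefore requires $\|a-\mathbb Ea\|>2$ or $|f(\mathsf s,a)\cdot\xi|>\tau$. Given the earlier copies, its probability is at most
$$
2e^{-4J/5}+e^{-d/2}+2e^{-\tau^2d/2}\le5e^{-4J/5}\le e^{-2J/3}.
$$
Multiplying over the copies and summing over the values of $\mathsf s$ gives $\pi^J\le e^{J^2/6-2J^2/3}=e^{-J^2/2}$. ∎

## B. Proof of Theorem 2

### B.1 Setup

Put $m=\lfloor k/L\rfloor$ and $\tau=\sqrt{K^3/L}$. For large $d$, (6) implies
$$
m\ge d^{1/8},\qquad M\le mn/10,\qquad 2\sqrt{d/n}\le3K .
$$
Call an event *likely* if it fails with probability $O(1/d)$. We will intersect $O(K^2)$ likely events, so the total failure probability is at most $K^{-2}$.

Fix an $e^{-K}$-net of the unit sphere with at most $e^{2Kd}$ points. Let $w$ be a net point nearest to $\hat w/\|\hat w\|$, chosen by a fixed rule. If $\hat w=0$, let $w$ be a fixed net point. We analyze $w$ and undo the rounding at the end.

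Let $\nu_0$ be the given leaf. Let $\nu_\ell$ be its ancestor of height $\ell$, with block $Y_\ell$, and write $O_\ell=O_{\nu_\ell}$. Suppose $\nu_{\ell-1}$ is child number $i_\ell$ of $\nu_\ell$. Regularity says that $\kappa_\ell:=L-i_\ell\ge\tau^{-2}$.

Write $E_\ell,X_\ell,X_\ell^-$ for the blocks $E^{i_\ell},X^{i_\ell},X^{i_\ell-1}$ at $\nu_\ell$. From (5),
$$
Y_{\ell-1}=\sqrt{1+1/\kappa_\ell}\;E_\ell+\kappa_\ell^{-1/2}X_\ell,\qquad
X_\ell=\sqrt{\kappa_\ell/L}\;Y_\ell+\sqrt{i_\ell/L}\;F_\ell . \tag{7}
$$
Here $F_\ell$ is a linear combination of $E^1,\dots,E^{i_\ell}$ whose coefficients form a deterministic unit vector.

Call the first $(i_\ell-1)k$ columns of $O_\ell$ *early* and the rest *late*. Let $\tilde A_\ell$ be $A_\ell$ times the late columns, and put $b_\ell=\|\tilde A_\ell^\top w\|$.

Every block above is marginally standard. By Lemma 5(a), it is likely that
$$
\|Y_0\|\le1+1/K,\qquad \|A_\ell\|,\ \|X_\ell\|,\ \|X_\ell^-\|\le2\quad\text{for all }\ell. \tag{8}
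$$

Without changing any distribution, generate $O_\ell$ as $O_\ell'\,\mathrm{diag}(O_\ell'',I_n)$, using independent Haar matrices $O_\ell'\in O(3n)$ and $O_\ell''\in O(2n)$. Write
$$
A_\ell O_\ell'=[\,B_\ell\ \ \Gamma_\ell\,],
$$
where $\Gamma_\ell$ has $n$ columns. The noise blocks at $\nu_\ell$ consist of columns of $B_\ell O_\ell''$. The matrix $\Gamma_\ell$ is a submatrix of $\tilde A_\ell$ and is unused at $\nu_\ell$.

### B.2 Marked subspaces

Set $U_0=\mathbb Rw$ and $U_H=\{0\}$. For $1\le\ell<H$, let $\mathcal K_\ell$ consist of:

- the root block and all hidden matrices;
- $O_\ell'$ and the early columns of $O_{\ell+1}$;
- $O_\nu$ for every $\nu\ne\nu_{\ell+1}$ outside the subtree rooted at $\nu_\ell$.

These data determine $\Gamma_\ell$. They also determine the state $s_\ell$ in which the reader enters the subtree of $\nu_\ell$.

Using auxiliary randomness, independently for each $\ell$, draw $d^2$ independent copies of all remaining Haar variables from their conditional law given $\mathcal K_\ell$. For each copy, rerun the reader from $s_\ell$ up to our leaf. This gives net points $w^{(1)},\dots,w^{(d^2)}$. Given $\mathcal K_\ell$, these points and $w$ are independent and identically distributed.

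Say that $x$ *escapes* a subspace $U$ if
$$
\|\Gamma_\ell^\top x\|<\tfrac12\sqrt{n/d}\ \mathrm{dist}(x,U).
$$
Start with $U^{(0)}=\{0\}$. If $w^{(j)}$ escapes $U^{(j-1)}$ and $\dim U^{(j-1)}<m$, set $U^{(j)}=U^{(j-1)}+\mathbb Rw^{(j)}$. Otherwise, set $U^{(j)}=U^{(j-1)}$. Let $U_\ell$ be the final subspace.

Thus **$U_\ell$ depends only on $\mathcal K_\ell$ and auxiliary randomness, and it is spanned by at most $m$ net points.**

For $0\le\ell\le H$, let $p_\ell$ be the projection of $w$ onto $U_\ell$, and put $\omega_\ell=w-p_\ell$. In particular, $\omega_0=0$ and $p_H=0$.

**Lemma 7.** *For each $1\le\ell\le H$, it is likely that $\|\omega_\ell\|\le3Kb_\ell$.*

*Proof.* It suffices to show that $w$ is likely not to escape $U_\ell$. For $\ell=H$, the vector $w$ is independent of $\Gamma_H$, so Lemma 5(b) applies.

Let $\ell<H$. Suppose the reruns start from a fixed state instead of $s_\ell$. They then involve $A_\ell$ only through $B_\ell$, so their outputs are jointly independent of $\Gamma_\ell$.

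Condition on these outputs and fix $m$ indices in increasing order. Let $x$ be one of the selected outputs and $U$ the span of those selected before it. Given the restriction of $\Gamma_\ell^\top$ to $U$, the vector $\Gamma_\ell^\top x$ is Gaussian with covariance $\mathrm{dist}(x,U)^2I_n/d$. By Lemma 5(b), all $m$ outputs escape in succession with probability at most $e^{-mn/4}$. A union bound over states and indices gives
$$
\Pr[\dim U_\ell=m]\le2^Md^{2m}e^{-mn/4}\le e^{-mn/20}.
$$

If $w$ escapes $U_\ell$, then it escapes every $U^{(j-1)}$. The probability that $w$ escapes $U^{(j-1)}$ equals the probability that $w^{(j)}$ does. Unless $\dim U_\ell=m$, fewer than $m$ reruns escape. Averaging over $j$ gives
$$
\Pr[w\text{ escapes }U_\ell]\le m/d^2+e^{-mn/20}=O(1/d).\qquad∎
$$

### B.3 The remainder is unpredictable

**Lemma 8.** *For each $1\le\ell\le H$, it is likely that $\|X_\ell^\top\omega_\ell\|\le18\tau\|\omega_\ell\|$.*

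*Proof.* For $\ell=H$, the standard block $X_H$ is independent of the first $i_H$ children of the root and of all lower-level randomness. It is therefore independent of $\omega_H=w$. So it is likely that $\|X_H^\top w\|\le2\sqrt{k/d}\le\tau$.

Let $\ell<H$, and fix a unit vector $\theta\in\mathbb R^k$. There are deterministic unit vectors $\xi,\xi'$ such that
$$
F_\ell\theta=B_\ell O_\ell''\xi,\qquad E_{\ell+1}\theta=A_{\ell+1}O_{\ell+1}\xi'.
$$
The vector $\xi$ is supported on the first $i_\ell k$ coordinates, and $\xi'$ on the $k$ coordinates of block $i_{\ell+1}$. Condition on the following data.

- The root block, the hidden matrices other than $A_\ell,A_{\ell+1}$, and the auxiliary randomness.
- The Haar matrices at nodes other than $\nu_\ell,\nu_{\ell+1}$, together with $O_\ell'$ and $\Gamma_\ell$.
- The restrictions of $O_\ell''$ and $B_\ell O_\ell''$ to vectors supported on the first $i_\ell k$ coordinates and orthogonal to $\xi$.
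- The restrictions of $O_{\ell+1}$ and $A_{\ell+1}O_{\ell+1}$ to vectors supported on the first $i_{\ell+1}k$ coordinates and orthogonal to $\xi'$.

Now $r=O_\ell''\xi$ and $r'=O_{\ell+1}\xi'$ are independent uniform unit vectors in known subspaces of dimension at least $n$. Let $G,G'$ be the restrictions of $B_\ell,A_{\ell+1}$ to these subspaces. They are independent standard matrices, and they are independent of $(r,r')$. We verify the remaining hypotheses of Lemma 6.

*The advice.* The conditioned data and $(G,G')$ determine $\mathcal K_\ell$. Hence $\mathsf s=(s_\ell,U_\ell)$ is a function of $(G,G')$. The logarithm of its number of values is at most
$$
M+3Kdm\le8K^3n^2/L^2 .
$$
This is at most $J^2/6$, because $J=\lfloor\tau^2n/4\rfloor\ge K^3n/(5L)$.

*The two combinations.* By (5),
$$
Y_\ell\theta=\sqrt{1-\alpha}\,G'r'+\sqrt\alpha\,x,\qquad \alpha=\frac1{\kappa_{\ell+1}+1}\le\tau^2,\qquad x=X_{\ell+1}^-\theta .
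$$
The vector $x$ is known, and $\|x\|\le2$ on the event (8). Also $F_\ell\theta=Gr$. With $c_1=\sqrt{i_\ell/L}$ and $c_2=\sqrt{\kappa_\ell/L}$, equation (7) shows that the vector $b$ of Lemma 6 is $X_\ell\theta$.

*The predictor.* The matrix $[Y_\ell,E^1,\dots,E^{i_\ell}]$ at $\nu_\ell$ is known except in two orthonormal coefficient directions. These give $Y_\ell\theta$ and $F_\ell\theta$, or equivalently $a$ and $b$. Splitting is orthogonal, so each column of the first $i_\ell$ children has coefficient zero on $b=X_\ell\theta$. These children are therefore determined by $a$ and the conditioned data. Together with $s_\ell$, they determine $w$. Hence $\omega_\ell/\|\omega_\ell\|$, read as $0$ when $\omega_\ell=0$, has the form $f(\mathsf s,a)$.

By Lemma 6, the probability that (8) holds and $|\omega_\ell\cdot X_\ell\theta|>9\tau\|\omega_\ell\|$ is at most $e^{-J/2}$. Take a union bound over a $1/2$-net of the unit sphere in $\mathbb R^k$ with at most $5^k$ points. Since $J\ge K^3k/5$, the total is at most $e^{-k}$. Passing from the net to the sphere costs a factor of $2$. ∎

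### B.4 The noise is visible and does not cancel

**Lemma 9.** *For each $1\le\ell\le H$, the following events are likely.*

*(a) $\|F_\ell^\top z\|\le4L^{-1/2}\|\tilde A_\ell^\top z\|$ for all $z\in U_\ell$.*

*(b) $\|E_\ell^\top z\|\ge\frac14L^{-1/2}\|\tilde A_\ell^\top z\|$ for all $z\in U_{\ell-1}$.*

*(c) Every unit vector in $E_\ell^\top U_{\ell-1}$ has inner product $O(L^{-1/2})$ in absolute value with $e_1$, and with every unit vector in $E_j^\top U_{j-1}$ for each $j>\ell$.*

*Proof.* (a) The pair $(B_\ell,U_\ell)$ is independent of $O_\ell''$. We have $F_\ell=B_\ell Q$, where $Q$ is a uniform $k$-frame determined by $O_\ell''$. Let $Q'$ consist of the last $n$ columns of $O_\ell''$. Apply Lemma 5(d) to the subspace $B_\ell^\top U_\ell$, once with $Q$ and once with $Q'$. This gives
$$
\|F_\ell^\top z\|\le4\sqrt{k/n}\,\|(B_\ell Q')^\top z\| .
$$
The matrix $B_\ell Q'$ is a submatrix of $\tilde A_\ell$, and $k/n\le1/L$.

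(b) Condition on $A_\ell$, $U_{\ell-1}$ and the early columns of $O_\ell$. The late columns are then a uniform orthonormal basis of the orthogonal complement of the early ones. For $\ell>1$, this follows from the definition of $\mathcal K_{\ell-1}$. For $\ell=1$, it holds because $w$ is announced before the leaf is read.

Apply Lemma 5(d) to the projection of $A_\ell^\top U_{\ell-1}$ onto that complement. This gives $\|E_\ell^\top z\|\ge\frac12\sqrt{k/(3n)}\,\|\tilde A_\ell^\top z\|$. Finally, $k\ge3n/(4L)$.

(c) Multiply block $i_\ell$ of the columns of $O_\ell''$ on the right by an independent Haar matrix in $O(k)$. This preserves the joint law of the construction and multiplies $E_\ell$ on the right by that matrix. It changes neither $E_j$ for $j>\ell$ nor $U_j$ for $j\ge\ell-1$.

We may therefore regard $E_\ell^\top U_{\ell-1}$ as uniformly rotated while the other subspaces stay fixed. Enlarge it to a uniform subspace of dimension $\lceil C_0m\rceil$, and apply the upper bound of Lemma 5(d) to each fixed subspace. The inner products are $O(\sqrt{m/k})=O(L^{-1/2})$.

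In all three parts, the failure probability is $O(He^{-\Omega(m)})=O(1/d)$. ∎

### B.5 Summing over levels

Assume (8) and the events of Lemmas 7–9. Since $p_{\ell-1}-p_\ell=\omega_\ell-\omega_{\ell-1}$, equation (7) gives
$$
Y_{\ell-1}^\top p_{\ell-1}-\frac{Y_\ell^\top p_\ell}{\sqrt L}
=\sqrt{1+1/\kappa_\ell}\;E_\ell^\top p_{\ell-1}
+\kappa_\ell^{-1/2}\Big(X_\ell^\top\omega_\ell-X_\ell^\top\omega_{\ell-1}+\sqrt{i_\ell/L}\;F_\ell^\top p_\ell\Big).
$$
Multiply by $L^{-(\ell-1)/2}$, and call the two resulting terms on the right $h_\ell$ and $\zeta_\ell$. The left sides telescope. Since $p_0=w$ and $p_H=0$,
$$
q:=Y_0^\top w=\sum_{\ell=1}^Hh_\ell+\sum_{\ell=1}^H\zeta_\ell .
$$
Put $\beta=\max_\ell L^{-\ell/2}b_\ell$. Lemma 7 gives $\|\omega_\ell\|\le3KL^{\ell/2}\beta$ for all $\ell$.

*The error terms.* We have $\|\tilde A_\ell^\top p_\ell\|\le b_\ell+2\|\omega_\ell\|\le7KL^{\ell/2}\beta$. Using $\kappa_\ell^{-1/2}\le\tau$, Lemma 8, (8) and Lemma 9(a), we obtain
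$$
\|\zeta_\ell\|\le\tau\big(54K\tau\sqrt L+6K+28K\big)\beta=O\big(K^4/\sqrt L\big)\beta .
$$
Since $H\le K$ and $L\ge K^{12}$, it follows that $\sum_\ell\|\zeta_\ell\|=O(\beta/K)$.

*The main terms.* At a level attaining $\beta$, Lemma 9(b) gives
$$
\|h_\ell\|\ge\tfrac14L^{-\ell/2}\big(b_\ell-2\|\omega_{\ell-1}\|\big)\ge\tfrac14\big(1-6K/\sqrt L\big)\beta\ge\beta/5 .
$$
Hence $\Sigma:=\big(\sum_\ell\|h_\ell\|^2\big)^{1/2}\ge\beta/5$. By Lemma 9(c),
$$
\Big\|\sum_\ell h_\ell\Big\|^2\ge\big(1-O(H/\sqrt L)\big)\Sigma^2,\qquad
\Big|e_1\cdot\sum_\ell h_\ell\Big|\le O\big(\sqrt{H/L}\big)\Sigma .
$$
Adding the errors gives $\|q\|\ge\Sigma/2$ and $|q_1|=O(\Sigma/K)$. Thus $|q_1|\le O(1/K)\|q\|$.

*Undoing the rounding.* Since $\omega_H=w$ is a unit vector, Lemma 7 gives $\beta\ge1/(3K\sqrt N)$. Hence $\|q\|\ge1/(30K\sqrt N)$.

If $\hat w\ne0$, replacing $w$ by $\hat w/\|\hat w\|$ changes $q$ by at most $2e^{-K}$. This is $O(\|q\|/K)$, because $N\le2e^K$. If $\hat w=0$, the second inequality of Theorem 2 is trivial. The first inequality is part of (8). ∎
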